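# Learning to play partially-specified equilibrium in polynomial time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

We study how long it takes to reach a partially-specified correlated equilibrium (PSCE) under imperfect monitoring. When the number of actions per player is bounded, we give a decentralized procedure whose duration is polynomial in the number of players, the inverse accuracy and the inverse modulus of continuity of the response functions. The duration does not depend on the number of signals, and the players may have any attitude toward ambiguity. No such guarantee holds for the minimization of conditional regret, even with two actions. The bound on the number of actions is needed: without it, every uncoupled procedure takes exponential time, already for players who best respond to the worst case.

Journal of Economic Literature classification numbers: C72, C73, D81, D83

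Keywords: partially-specified correlated equilibrium, imperfect monitoring, response function, speed of convergence, communication complexity.

## 1 Introduction

Under perfect monitoring, players who know only their own payoffs can reach an approximate correlated equilibrium in time polynomial in the number of players and actions (Hart and Mas-Colell, 2000; Hart and Mansour, 2010). Reaching an approximate Nash equilibrium may take time exponential in the number of players, even with two actions each (Babichenko and Rubinstein, 2017). This paper asks the same question about partially-specified correlated equilibrium (Lehrer, 2012).

In a PSCE a mediator recommends a mixed action to each player. The player knows only some statistics of what the others do given her recommendation, and the recommendation must be a good response to these statistics. Lehrer and Solan (2007, 2016) showed that such an equilibrium can be learned from noisy signals, for general *response functions*. Their procedure keeps one mixed action for each point of a grid whose size is exponential in the number of statistics. When a player monitors each of her opponents, it is exponential in the number of players.

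Their procedure minimizes conditional regret. It can be pictured as a decision maker (DM) with many agents, each identified by his own mixed action. At every stage DM sends one agent to play, and in the end each agent should have responded well to the stages in which he played. DM therefore makes two decisions at once: how to play on average, and which agent is answerable for the stage. We show that the second decision is the slow one. With only two actions, all the agents may be wrong for an exponentially long time (Theorem 1).

The opponents, however, feel only the first decision, and the second can be postponed. DM can play so that, after polynomially many stages, almost all of her play can be divided *in hindsight* among agents who all responded well (Theorem 2). The number of stages depends only on the accuracy and on the number of her own actions.

This leads to our main result (Theorem 3). The players first *rehearse*, and each one divides her own play among agents. They then *replay* the rehearsal cyclically, now sending the agents. At every point of the cycle each player's average behavior is exactly what it was in the rehearsal, so all the divisions remain valid together. With at most $k$ actions per player, all but a fraction $\eta$ of each player's recommendations are good responses after
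$$(C/\eta)^{k+3}\,\delta^{-2}$$
stages, up to a logarithmic factor. Here $\delta$ is the precision to which a player needs to know her statistics, and $C$ is an absolute constant. The number of players enters only through the logarithm.

We also prove that for worst-case responses every uncoupled procedure needs $2^{\Omega(k^{1/8})}$ stages, in games whose other parameters are polynomial in $k$ (Theorem 4). Thus PSCE, like correlated equilibrium, can be learned quickly by many players. Unlike correlated equilibrium, it cannot be learned quickly by players with many actions. We do not determine the right power of $k$.

Regret under imperfect monitoring goes back to Rustichini (1999). Perchet (2011), Mannor, Perchet and Stoltz (2014), and Kwon and Perchet (2017) obtained polynomial rates in time for a fixed game. Their constants depend on a polyhedral subdivision that can be exponentially large. Peng and Rubinstein (2024), Dagan et al. (2024), Fishelson et al. (2025), and Fishelson and Mohri (2026) reduce the dependence on dimension in swap regret, calibration and approachability, at the price of a time exponential in the inverse accuracy. The bounds of Dann et al. (2023) are free of the dimension of the payoffs, but depend on that of the opponent's action set. To our knowledge, no earlier procedure reaches PSCE in time polynomial in both the number of players and the inverse accuracy, even in Example 1 below.

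Several of our tools are borrowed. Identifying agents by distinct mixed actions is the idea of Lehrer and Solan. Comparing play with an ideal sequence chosen in hindsight underlies the distance to calibration (Qiao and Zheng, 2024), where Arunachaleswaran et al. (2024) keep a bounded residual at each grid point, as we do. One step of our construction is response-based approachability (Bernstein and Shimkin, 2015). Theorem 1 is a variant of the lower bounds of Daskalakis et al. (2024) and Fishelson et al. (2025). Theorem 4 follows Hart and Mansour (2010) in bounding time by communication, and Babichenko and Rubinstein (2017) in splitting a path between two parties. The path is verifiable, as in Bitansky, Paneth and Rosen (2015). The result closest to Theorem 4 is that of Anagnostides et al. (2026), who prove computational and query lower bounds for correlated equilibria of polynomial support in concave games.

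Section 2 defines the equilibrium, Section 3 states the results, and Section 4 proves them.

## 2 Partially-specified equilibrium

### 2.1 The game and its footprints

There are $n\ge2$ players. Player $i$ has an action set $A_i$ with $2\le|A_i|\le k$, a payoff function $u_i$ with values in $[-1,1]$, and a finite set of signals $S_i$. When the profile $a$ is played she observes a signal with law $s_i(a)\in\Delta(S_i)$, which reveals her own action. Put $X_i=\Delta(A_i)$ and $Y_i=\Delta(\times_{j\ne i}A_j)$, and extend $u_i$ and $s_i$ bilinearly to $X_i\times Y_i$.

The *footprint* of $y\in Y_i$ is
$$\mu_i(y)=\frac1{|A_i|}\sum_{a\in A_i}s_i(a,y)\in\Delta(S_i).$$
It is the partial specification of $y$ that player $i$ obtains by repeating any mixed action with full support. The set $\mathcal M_i$ of footprints is convex and compact.

### 2.2 Response functions

A *response function* assigns to every $\varepsilon\in(0,1]$ and $\mu\in\mathcal M_i$ a set $\mathrm R^i_\varepsilon(\mu)\subseteq X_i$. These are the mixed actions that the player regards as $\varepsilon$-optimal.

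**Definition 1** *A response function is* robust *if every set $\mathrm R^i_\varepsilon(\mu)$ contains infinitely many mixed actions with full support. It is* $(\varepsilon,\delta)$-continuous *if $\|\mu-\mu'\|_\infty\le\delta$ implies $\mathrm R^i_{\varepsilon/2}(\mu')\subseteq \mathrm R^i_\varepsilon(\mu)$.*

The response functions admitted by Lehrer and Solan are robust, and for every $\varepsilon$ they are $(\varepsilon,\delta)$-continuous for some $\delta>0$. Their main example is the *worst-case* response, which consists of the $\varepsilon$-maximizers of
$$W_i(x,\mu)=\min\{u_i(x,y):\mu_i(y)=\mu\}.$$
Another is the *maximum-entropy* response, which consists of the $\varepsilon$-best responses to the $y$ of largest entropy with footprint $\mu$.

**Example 1** Every player has two actions, and observes the name and the action of one opponent drawn uniformly at random. Her footprint specifies the opponents' marginals, but not their correlation.

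If two footprints are within $\delta$, the marginals differ by at most $2n^2\delta$ in total. By changing one coordinate at a time, any distribution with the first marginals can be turned into one with the second, at total variation distance at most $2n^2\delta$. The same bound holds between the two product distributions, which maximize the entropy. Hence both responses above are $(\varepsilon,\varepsilon/(16n^2))$-continuous. The set of footprints has dimension $n-1$. ■

### 2.3 Partially-specified correlated equilibrium

Let $Q$ be a finitely supported distribution over $\times_iX_i$. A recommendation $x_i$ is *$\varepsilon$-good* if
$$x_i\in\mathrm R^i_\varepsilon\Big(\mu_i\big(\mathbb E_Q[\otimes_{j\ne i}x_j\mid x_i]\big)\Big).$$

**Definition 2** *$Q$ is an* $(\varepsilon,\eta)$-PSCE *if the recommendation of each player is $\varepsilon$-good with $Q$-probability at least $1-\eta$.*

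An $\varepsilon$-PSCE in the sense of Lehrer and Solan, with the information given by the footprints, requires all recommendations to be $\varepsilon$-good simultaneously with probability $1-\varepsilon$. Every $(\varepsilon,\varepsilon/n)$-PSCE is therefore an $\varepsilon$-PSCE, and every $\varepsilon$-PSCE is an $(\varepsilon,\varepsilon)$-PSCE.

## 3 Justifying play when probabilities are partially specified

### 3.1 Conditional regret in sequential decision problems

Consider a single player, DM, whose opponents are replaced by nature. We drop the index $i$. At a given stage, a mixed action $x$ that DM has used is *$\varepsilon$-regretted* if $x\notin\mathrm R_\varepsilon(\mu(\bar y_x))$, where $\bar y_x$ is nature's average play in the stages where $x$ was used.

**Theorem 1** *There is $c>0$ with the following property. For every $H\ge1$ there are a decision problem with two actions and $O(H^6)$ signals, a robust response function that is $(\varepsilon,c\varepsilon/H^5)$-continuous for every $\varepsilon$, and a strategy of nature that ignores DM's play, such that the following holds against every strategy of DM. With probability at least $1-2^{-H}$, at each of the first $2^H$ stages every mixed action used so far is $\varepsilon$-regretted, for every $\varepsilon\in(0,1]$.*

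The response function is built for this purpose. The theorem shows that a polynomial bound for all response functions cannot be derived from a guarantee on conditional regret.

### 3.2 Justification in hindsight

We now strip the problem of states, signals and payoffs. DM chooses mixed actions $p_1,\dots,p_T$ in turn. After each choice she may put finitely many questions to an *adviser*. A question is a probability distribution $\nu$ over the stages played so far, and the answer is a mixed action. The answers are arbitrary. In our application the answer will be a response to the $\nu$-average of the footprints.

**Definition 3** *A* justification *of $p_1,\dots,p_T$ is a list of questions $\nu^\ell$ that were asked, their answers $x^\ell$, and weights $c^\ell>0$, such that*
$$\sum_\ell c^\ell\nu^\ell(\tau)\,x^\ell\le p_\tau\quad\text{coordinatewise, for every }\tau\le T.\tag{1}$$
*Its* size *is $\frac1T\sum_\ell c^\ell$.*

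Thus agent $\ell$ takes the share $c^\ell\nu^\ell(\tau)$ of stage $\tau$. The stages he faces are distributed according to $\nu^\ell$, and he plays the answer to $\nu^\ell$. The size is the fraction of the play for which some agent is answerable.

**Theorem 2** *Suppose that DM has $k$ actions, $\alpha\in(0,\frac13)$ and $T\ge(e/\alpha)^k$. She has a deterministic strategy that, against every adviser, produces a justification of size at least $1-3\alpha$ with at most $kT$ terms. All her choices lie in a fixed finite set $V$ of mixed actions whose coordinates are at least $\alpha/(2k)$.*

It matters that (1) holds exactly. A small change in the behavior of each of many players can change a footprint completely.

### 3.3 Back to $n$-player games

The game is now repeated, and at each stage every player chooses a mixed action. Let $Q_t$ be the empirical distribution of the profiles of mixed actions chosen in the first $t$ stages.

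**Theorem 3** *Let $\varepsilon,\delta,\eta,\kappa\in(0,1)$, and suppose that all response functions are robust and $(\varepsilon,\delta)$-continuous. There is a decentralized procedure under which, with probability at least $1-\kappa$, $Q_t$ is an $(\varepsilon,\eta)$-PSCE for every*
$$t\ \ge\ t_0:=\Big(\frac C\eta\Big)^{k+3}\frac1{\delta^2}\,\ln\frac n{\eta\delta\kappa},$$
*where $C$ is an absolute constant. Apart from the numerical parameters, player $i$ uses only her own signals, the set $\mathcal M_i$ and her response function.*

With $\eta=\varepsilon/n$ and $k$ fixed, an $\varepsilon$-PSCE is reached in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$. In Example 1 this takes $O(n^9\varepsilon^{-7}\ln\frac n{\varepsilon\kappa})$ stages, for all payoff functions and any mixture of worst-case and maximum-entropy players.

To state the lower bound, fix the action sets and signalling functions, and let all players use the worst-case response. A procedure is *uncoupled* if the strategy of each player depends on no payoff function but her own. We allow the players to share randomness and even to observe all realized actions. The equilibrium is still defined by the footprints.

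**Theorem 4** *There is a constant $C$ such that for every large $H$ there are*

- *action sets and signalling functions with $n\le H^C$ players, $k=O(H^8)$ actions and at most $k^2$ signals per player,*
- *numbers $\varepsilon,\delta\ge H^{-C}$, and*
- *a family of payoff profiles whose worst-case responses are $(\varepsilon,\delta)$-continuous,*

*with the following property. Suppose that in every game of the family an uncoupled procedure makes $Q_t$ an $(\varepsilon,\varepsilon)$-PSCE for some $t\le t_1$, with probability at least $2/3$. Then $t_1\ge2^H/H^C$.*

## 4 Proofs

### 4.1 Tools – a background

**Concentration.** If $\xi_1,\dots,\xi_N$ are independent random vectors with Euclidean norms at most $b$, then
$$\mathbb P\Big(\Big\|\sum_r(\xi_r-\mathbb E\xi_r)\Big\|_2\ge\theta N\Big)\le2\exp\Big(-\frac{\theta^2N}{8b^2}\Big).\tag{2}$$
Indeed, the norm has mean at most $b\sqrt N$, and changing one vector changes it by at most $2b$. McDiarmid's inequality gives (2) when $\theta\ge2b/\sqrt N$. Otherwise the right side exceeds 1.

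**Exponential weights.** Suppose that vectors $g_1,\dots,g_J\in[-1,1]^d$ arrive in turn. One can choose probability vectors $\psi_j$, each depending only on $g_1,\dots,g_{j-1}$, so that every coordinate of $\sum_jg_j$ is at most $\sum_j\langle\psi_j,g_j\rangle+\sqrt{2J\ln d}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**Codes.** Consider a set of at most $2^b$ *items*, and let $\theta\in(0,1)$. Choose a prime $q\ge b/\theta$ with $q=O(b/\theta)$, and put $B=\mathbb F_q^2$. Assign to the items distinct polynomials of degree less than $b$, and let $G_e\subseteq B$ be the graph of the polynomial of item $e$. For a distribution $\omega$ over items, let $\varphi(\omega)\in\Delta(B)$ be the law of a uniform point of $G_e$, where $e$ is drawn from $\omega$. Two graphs share fewer than $b$ points, so
$$\omega(e)\le\varphi(\omega)(G_e)\le\omega(e)+\theta.\tag{3}$$
For a set $m$ of items, $\varphi(m)$ refers to the uniform distribution on $m$.

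**Dyadic intervals.** Let $L=2^H$. The dyadic intervals are those obtained from $\{0,\dots,L-1\}$ by repeated halving. Every point lies in $H+1$ of them, and every set $\{h,\dots,L-1\}$ is a disjoint union of at most $H+1$ of them.

**Lifting.** Let $F$ be a partial Boolean function of $N$ bits. Split each bit between two parties: Alice holds an index in $\{1,\dots,N^{256}\}$, Bob holds a binary string of length $N^{256}$, and the bit is the indexed entry of the string. Göös, Pitassi and Watson (2020) proved that the randomized communication complexity of the resulting problem is $\Theta(\log N)$ times the randomized query complexity of $F$, both with error $1/3$.

### 4.2 The proof of Theorem 1.

Number the stages $0,\dots,L-1$, and put $\theta=1/(4(H+1)^2)$. The items are the pairs $(I,j)$, where $I$ is a dyadic interval and $1\le j\le L^2/\theta$. Thus $b=O(H)$ and $q=O(H^3)$. A state is a set $m$ of $H+1$ items. DM observes her action and a draw from $\varphi(m)$. A footprint has the form $\mu(a,\cdot)=\sigma/2$, where $\sigma=\varphi(\omega)$ for some $\omega$.

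Identify mixed actions with points of $[0,1]$. Choose disjoint nonempty open intervals $J_Z\subset(0,1)$, one for every set $Z$ of at most $1/\theta$ items. Let $\mathrm R_\varepsilon(\mu)$ be the union of those $J_Z$ for which
$$\sigma(G_e)\le(2+\varepsilon)\theta\quad\text{for all }e\notin Z.$$
By (3), the set $Z=\{e:\omega(e)>\theta\}$ qualifies, so $\mathrm R$ is robust. Since $|G_e|=q$, it is $(\varepsilon,\varepsilon\theta/(4q))$-continuous.

Nature draws independent uniform numbers $j_I$, and at stage $\tau$ plays $\{(I,j_I):I\ni\tau\}$. Call stage $\tau$ *lucky* if DM's mixed action lies in some $J_Z$, and $Z$ contains an item $(I,j_I)$ with $\min I\ge\tau$. The numbers $j_I$ with $\min I\ge\tau$ are independent of her choice. A stage is therefore lucky with probability at most $L^{-2}$, and with probability at least $1-1/L$ no stage is lucky.

Suppose that no stage is lucky. A mixed action outside all the $J_Z$ is always regretted. Let $x\in J_Z$ be used for the first time at stage $\tau$. At any time from $\tau$ on, some dyadic interval $I$ with $\min I\ge\tau$ contains a fraction at least $1/(H+1)$ of the uses of $x$ so far. By (3), the average $\sigma$ over these uses gives $G_{(I,j_I)}$ mass at least $(H+1)^{-2}=4\theta$. Since $(I,j_I)\notin Z$, the action $x$ is regretted. ■

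### 4.3 The proof of Theorem 2.

We construct a grid of mixed actions (step 1), and show that a collection of stages, one for each grid point, can always be justified in part (step 2). DM always plays a grid point at which nothing is waiting to be justified (step 3). Consequently little remains unjustified at the end (step 4).

**Step 1: The grid.**
Let $A$ be DM's action set, $M=\lceil k/\alpha\rceil$ and $\lambda=1-k/M\ge1-\alpha$. Let $V$ consist of the mixed actions whose coordinates are positive multiples of $1/M$. These coordinates are at least $\alpha/(2k)$, and
$$|V|=\binom{M-1}{k-1}\le\Big(\frac{ek}{\alpha(k-1)}\Big)^{k-1}\le\alpha\Big(\frac e\alpha\Big)^k\le\alpha T.$$
For $x\in\Delta(A)$, the integers $\lfloor(M-k)x(a)\rfloor+1$ sum to at most $M$. Raising them until their sum is $M$ shows that
$$\text{for every }x\in\Delta(A)\text{ there is }v\in V\text{ with }\lambda x\le v.\tag{4}$$

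**Step 2: One consultation.**
Suppose that to every $v\in V$ there corresponds a past stage $\tau(v)$ in which $v$ was played. A distribution over $V$ can then be used as a question. Put $\gamma=\alpha/(MT)$ and $J=\lceil2\gamma^{-2}\ln(k|V|)\rceil$. We claim that DM can choose questions $\nu_1,\dots,\nu_J\in\Delta(V)$ so that, whatever the answers $x_1,\dots,x_J$,
$$\frac1J\sum_{j=1}^J\nu_j(v)\big(\lambda x_j(a)-v(a)\big)\le\gamma\quad\text{for all }(v,a)\in V\times A.\tag{5}$$

Apply exponential weights to the vectors $g_j(v,a)=\nu_j(v)(\lambda x_j(a)-v(a))$. Given the weights $\psi_j$, consider
$$\Phi(\nu,x)=\sum_{v,a}\psi_j(v,a)\,\nu(v)\big(\lambda x(a)-v(a)\big),$$
which is affine in each variable. By (4), for every $x$ there is a point mass $\nu$ with $\Phi(\nu,x)\le0$. By the minmax theorem there is $\nu_j$ with $\Phi(\nu_j,x)\le0$ for all $x$. DM asks this question. Then $\langle\psi_j,g_j\rangle\le0$ for every $j$, and (5) follows.

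**Step 3: The strategy.**
Every $v\in V$ carries a *stock* $r(v)\in[0,1]$, initially 0. At stage $\tau$, DM plays some $v$ with $r(v)=0$, and sets $r(v)=1$ and $\tau(v)=\tau$.

If all stocks are now positive, she holds a consultation as in step 2, and puts
$$\bar\nu=\frac1J\sum_j\nu_j,\qquad c=\min_{v:\bar\nu(v)>0}\frac{r(v)}{\bar\nu(v)}.$$
She records each of the $J$ questions, viewed as a distribution over stages, together with its answer and the weight $c/J$. She then replaces $r$ by $r-c\bar\nu$. The stocks remain nonnegative and at least one of them is 0, so she can continue.

**Step 4: The accounts.**
Let $(\nu^\ell,x^\ell,c^\ell)$ be all the recorded triples. Every stage adds one unit of stock, and every consultation removes as much stock as the weight it records. Hence
$$T-|V|\le\sum_\ell c^\ell\le T.$$

Fix a stage $\tau$, and let $v=p_\tau$. Only the consultations held while $\tau(v)=\tau$ involve this stage, and together they remove at most one unit of stock from $v$. Thus $\sum_\ell c^\ell\nu^\ell(\tau)\le1$. Multiplying (5) by $c$ and summing over these consultations gives
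$$\lambda\sum_\ell c^\ell\nu^\ell(\tau)x^\ell(a)\le v(a)+\gamma T\le(1+\alpha)\,p_\tau(a).$$
Multiply all the weights by $\lambda/(1+\alpha)\ge1-2\alpha$. Then (1) holds, and the size is at least $(1-2\alpha)(1-\alpha)\ge1-3\alpha$.

Finally, the left sides of (1) form a vector in $\mathbb R^{kT}$ whose coordinates sum to $\sum_\ell c^\ell$. By Carathéodory's theorem for cones, the same vector is a positive combination of at most $kT$ of the vectors $\nu^\ell\otimes x^\ell$. This preserves both (1) and the size. ■

### 4.4 The proof of Theorem 3.

Put
$$\alpha=\eta/6,\qquad T=\lceil(e/\alpha)^k\rceil,\qquad m=\Big\lceil\frac{128}{\alpha^2\delta^2}\ln\frac{4nT}\kappa\Big\rceil.$$

**Step 1: The rehearsal.**
The rehearsal consists of $T$ rounds of $m$ stages each. Player $i$ follows the strategy of Theorem 2, treating a round as one stage. She plays the same mixed action $p_{i,\tau}\in V_i$ throughout round $\tau$. Let $\mu_{i,\tau}=\mu_i(\otimes_{j\ne i}p_{j,\tau})$.

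When she plays $a$ and observes $s$, she forms the unit vector of $s$ divided by $|A_i|\,p_{i,\tau}(a)$. Given the earlier rounds, the $m$ vectors of round $\tau$ are independent, have mean $\mu_{i,\tau}$, and have norm at most $2/\alpha$. Let $\hat\mu_{i,\tau}$ be the Euclidean projection of their average on $\mathcal M_i$. Projection does not increase the distance to $\mu_{i,\tau}$. By (2), with probability at least $1-\kappa/2$,
$$\|\hat\mu_{i,\tau}-\mu_{i,\tau}\|_2\le\delta/2\quad\text{for all }i\text{ and }\tau.\tag{6}$$

The player is her own adviser. She answers a question $\nu$ by an element of
$$\mathrm R^i_{\varepsilon/2}\Big(\sum_\tau\nu(\tau)\hat\mu_{i,\tau}\Big)$$
that has full support, is not in $V_i$, and differs from all her earlier answers. Robustness makes this possible. At the end of the rehearsal she holds a justification $(\nu^\ell_i,x^\ell_i,c^\ell_i)_\ell$ as in Theorem 2.

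**Step 2: The replay.**
The later stages are assigned the *phases* $1,\dots,T$ cyclically. In phase $\tau$, player $i$ chooses the mixed action $x^\ell_i$ with probability $c^\ell_i\nu^\ell_i(\tau)$, and the pure action $a$ with probability
$$p_{i,\tau}(a)-\sum_\ell c^\ell_i\nu^\ell_i(\tau)x^\ell_i(a).$$
By (1) these numbers are nonnegative. They sum to 1, and the expected choice is exactly $p_{i,\tau}$. Given the rehearsal, all choices are independent across players and stages.

**Step 3: The footprint that an agent faces.**
Condition on a rehearsal that satisfies (6). Fix a player $i$ and omit her index. Put $\mu^\ell=\sum_\tau\nu^\ell(\tau)\mu_\tau$. By (6) and $(\varepsilon,\delta)$-continuity,
$$x^\ell\in\mathrm R_\varepsilon(\mu)\quad\text{whenever }\|\mu-\mu^\ell\|_2\le\delta/2.\tag{7}$$

Let $\chi_r$ be the footprint of the product of the opponents' mixed actions at the $r$-th stage of the replay. It is independent of the player's own choice. By multilinearity, its mean in phase $\tau$ is $\mu_\tau$.

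Define a vector $\xi_r$ with one block of coordinates for each $\ell$. Block $\ell$ equals $\chi_r-\mu^\ell$ if $x^\ell$ is chosen at stage $r$, and 0 otherwise. The vectors $\xi_r$ are independent and have norms at most $\sqrt2$. Over a full cycle, the expectations of block $\ell$ add up to
$$\sum_\tau c^\ell\nu^\ell(\tau)(\mu_\tau-\mu^\ell)=0.$$
Let $Z=\xi_1+\dots+\xi_N$, with blocks $Z_\ell$. There are at most $kT$ blocks, and only the last incomplete cycle contributes to $\mathbb EZ$. Therefore
$$\sum_\ell\|Z_\ell\|_2\le\sqrt{kT}\,\|Z-\mathbb EZ\|_2+\sqrt2\,T.\tag{8}$$

Let $t=mT+N$, and suppose that $x^\ell$ has been chosen $N_\ell>0$ times. It differs from the other answers, from the pure actions, and from the actions of the rehearsal. Hence the conditional footprint given $x^\ell$ under $Q_t$ is $\mu^\ell+Z_\ell/N_\ell$. By (7), if $x^\ell$ is not $\varepsilon$-good, then
$$N_\ell\le2\|Z_\ell\|_2/\delta.\tag{9}$$

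**Step 4: Counting the bad stages.**
Put $\theta=\alpha\delta/(4\sqrt{kT})$. The expected number of pure choices in $N$ stages of the replay is at most $3\alpha N+T$. By (2), with probability at least $1-4\exp(-\theta^2N/16)$, their actual number exceeds its mean by at most $\theta N$, and also $\|Z-\mathbb EZ\|_2\le\theta N$.

On this event, count as bad the whole rehearsal, all the pure choices, and all the uses of answers that are not $\varepsilon$-good. By (8) and (9), the number of bad stages is at most
$$mT+\Big(3\alpha N+T+\frac{\alpha N}2\Big)+\Big(\frac{\alpha N}2+\frac{3T}\delta\Big)\le4\alpha t+2mT.$$
This is at most $\eta t$ once $t\ge mT/\alpha$.

Let $N_0=\lceil16\theta^{-2}\ln(136n/(\theta^2\kappa))\rceil$. The probability that the event fails for some player and some $N\ge N_0$ is at most
$$4n\sum_{N\ge N_0}e^{-\theta^2N/16}\le\frac{68n}{\theta^2}e^{-\theta^2N_0/16}\le\frac\kappa2.$$
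Hence, with probability at least $1-\kappa$, $Q_t$ is an $(\varepsilon,\eta)$-PSCE for all $t\ge mT/\alpha+N_0$. Since $\ln T=O(k\ln(1/\alpha))$, and powers of $k$ are absorbed in $C^k$, this threshold is at most $t_0$. ■

**Remark 1** Continuity serves only to control sampling errors. If the players are told their exact footprints, they can take their answers from $\mathrm R_\varepsilon$, and $T$ rounds suffice. The law of play in a uniformly drawn phase is then an $(\varepsilon,\eta)$-PSCE. In particular, such equilibria exist for all robust response functions, with no continuity or convexity.

**Remark 2** The players may restart every $\lceil t_0\rceil$ stages, never repeating an answer. An answer that is good at the end of its run then stays good. By the strong law for martingales, the upper limit of each player's fraction of bad stages is almost surely at most $\eta+\kappa$.

### 4.5 The proof of Theorem 4.

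We split a long line between two parties (step 1), and define replies by which each tries to get ahead of the other (step 2). We then realize these replies as worst-case responses (step 3). In equilibrium both players are often at the end of the line (step 4), so a fast procedure would find the end with little communication (step 5). Throughout, $L=2^H$ and $\theta=1/(16(H+1)^2)$.

**Step 1: A line shared by two parties.**
Let $P=L/2$. Consider layers $r=0,\dots,P-1$, each with vertex set $\{0,1\}^{2H}$. The input contains a block $z(r,v)$ of $1+2H$ bits for every layer $r$ and vertex $v$. It is promised that, for some $v_0=0,v_1,\dots,v_P$, one has $z(r,v_r)=(1,v_{r+1})$ for every $r$, while all other blocks are zero. The task is to find the first bit of $v_{P-1}$.

This requires $\Omega(L)$ queries. Draw $v_1,\dots,v_P$ independently and uniformly, and disclose $v_j$ after the $j$-th query. Call the $j$-th query lucky if it reads from a block $z(r,v_r)$ with $r\ge j$. As long as no query has been lucky, the undisclosed vertices are independent, and each is uniform on a set of at least $L^2-L$ values. So with at most $P-2$ queries the probability of a lucky query is $O(1/L)$, and the probability of success is at most $\frac12+O(1/L)$.

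Split the bits between Alice and Bob as in Section 4.1. The task then requires $\Omega(L)$ bits of communication. Let $\iota(r,v)$ be the tuple of Alice's indices for the block $z(r,v)$. It has $O(H^2)$ bits.

Consider a triple $(v,\iota,z)$ for layer $r$. Alice *accepts* it if $\iota=\iota(r,v)$. Bob accepts it if $z$ begins with 1 and consists of the entries of his strings for this block at the indices $\iota$. The triple *names* the vertex formed by the last $2H$ bits of $z$. The only triple that both accept is
$$K_r=\big(v_r,\iota(r,v_r),z(r,v_r)\big).$$
For layer $-1$ there is a single empty triple $K_{-1}$, which both accept and which names $v_0$.

The line has positions $0,\dots,L-1$. A *label* for position $2r$ is a triple for layer $r-1$. A label for position $2r+1$ is such a triple together with a tuple of indices. Here Alice also checks that the tuple equals $\iota(r,v)$, where $v$ is the named vertex. Each position $h$ has exactly one label $\lambda_h$ that both accept:
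$$\lambda_{2r}=K_{r-1},\qquad\lambda_{2r+1}=\big(K_{r-1},\iota(r,v_r)\big).$$
Alice can *advance*, that is, compute $\lambda_{h+1}$ from $\lambda_h$, when $h$ is even. Bob can advance when $h$ is odd and $h<L-1$. The label $\lambda_{L-1}$ reveals $v_{P-1}$.

**Step 2: Messages and replies.**
Alice and Bob will be players 1 and 2. An item is a pair $(I,\lambda)$, where $I$ is a dyadic interval and $\lambda$ is a label for position $\min I$. A player accepts the item if she accepts its label. It is *true* if both accept it.

Use the code of Section 4.1. Since $b=O(H^2)$, we have $k:=|B|=O(H^8)$. An item $e$ is *heavy* for $\rho\in\Delta(B)$ if $\rho(G_e)\ge3\theta$. A *message at position $h$* consists of one item for each dyadic interval that contains $h$. It is true if all its items are true.

The reply $f_i(\rho)$ of player $i$ to $\rho$ is the following message.

1. Start with $I=\{0,\dots,L-1\}$, and record the item $(I,\lambda_0)$.
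2. As long as a half of $I$ carries a heavy item that $i$ accepts, move to such a half, preferring the right one, and record the first such item in a fixed order. Let $I$ and $\lambda$ be the final interval and label, and let $h=\min I$.
3. Complete the recorded items to a message at $h$, giving the label $\lambda$ to the subintervals of $I$ that start at $h$.
4. If $i$ can advance from $h$, pass to a message at $h+1$. Keep the items whose intervals contain $h+1$, and give the label computed from $\lambda$ to the intervals that start at $h+1$.
5. If $i$ does not accept every item of the result, replace it by the true message at position 0.

The map $f_i$ depends only on the input of $i$, and she accepts every item of her reply. If the recorded items are true, then so is the reply. In that case its position is odd for player 1, and is even or equal to $L-1$ for player 2.

**Step 3: The game.**
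Put $\varepsilon=\theta^6/(8k)$ and $D=\lceil(32/\varepsilon)^2\rceil$. Let $\Sigma\subset\Delta(B)$ and $\Gamma\subset[-1,1]^B$ consist of the points whose coordinates are multiples of $1/D$.

Players 1 and 2 have the action set $B$. The other players are *dummies*. A dummy has two actions, observes only her own action, and receives 1 for action 0 and 0 for action 1. Every nonzero profile of the dummies encodes a pair in $\Sigma\times\Gamma$, and every pair is encoded. This is possible with $n=O(k\log D)$.

For $i\in\{1,2\}$, a profile of her opponents determines a pair $(\sigma,g)$. It is the encoded pair if the dummies' profile is nonzero. Otherwise $g=0$, and $\sigma$ is the point mass on the action of player $3-i$. Player $i$ observes her own action $a$ and an independent draw from $\sigma$. Her payoff is $g(a)+F_i(g,\sigma)$, where
$$F_i(g,\sigma)=\max_{\rho\in\Sigma}\Big\{2\langle\rho,\sigma\rangle-\|\rho\|_2^2-\big\langle g,\varphi(f_i(\rho))\big\rangle\Big\}.$$
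These payoffs lie in $[-3,3]$. Dividing all payoffs and $\varepsilon$ by 3 at the end gives the statement as written.

We identify a footprint with the law $\sigma\in\Delta(B)$ of the observed draw. Define
$$U_i(x,\sigma)=\min_{g\in[-1,1]^B}\{\langle g,x\rangle+F_i(g,\sigma)\}.$$
By the minmax theorem,
$$U_i(x,\sigma)=\|\sigma\|_2^2-\min_{\pi\in\Delta(\Sigma)}\Big\{\mathbb E_\pi\|\rho-\sigma\|_2^2+\big\|x-\mathbb E_\pi\varphi(f_i(\rho))\big\|_1\Big\}.\tag{10}$$

Since $F_i$ is jointly convex, Jensen's inequality gives $W_i\ge U_i$. For the other direction, round the minimizing $g$ to $\Gamma$, at a cost of at most $2/D$. Then replace $\sigma$ by the empirical distribution of $D$ independent draws from it. This is a random point of $\Sigma$ with mean $\sigma$, at expected Euclidean distance at most $D^{-1/2}$ from $\sigma$. As $F_i$ is 2-Lipschitz in $\sigma$,
$$U_i\le W_i\le U_i+4D^{-1/2}\le U_i+\varepsilon/8.\tag{11}$$
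The function $U_i$ is also 2-Lipschitz in $\sigma$. Hence $W_i$ changes by at most $\varepsilon/4$ when $\sigma$ moves by $\varepsilon/16$ in Euclidean norm. The worst-case response is therefore $(\varepsilon,\delta)$-continuous with $\delta=\varepsilon/(16k^{3/2})$.

Some $\rho\in\Sigma$ satisfies $\|\rho-\sigma\|_2^2\le1/D$, so $\max_xU_i(x,\sigma)\ge\|\sigma\|_2^2-1/D$. By (10) and (11), for every $\varepsilon$-maximizer $x$ of $W_i(\cdot,\sigma)$ there is $\pi\in\Delta(\Sigma)$ with
$$\mathbb E_\pi\|\rho-\sigma\|_2^2+\big\|x-\mathbb E_\pi\varphi(f_i(\rho))\big\|_1\le2\varepsilon.\tag{12}$$

**Step 4: An equilibrium reaches the end of the line.**
Let $Q$ be an $(\varepsilon,\varepsilon)$-PSCE, and draw recommendations from it. For $i\in\{1,2\}$, write $j=3-i$, and let $\sigma_i$ be the conditional footprint given $x_i$. If $x_i$ is $\varepsilon$-good, draw $\rho_i$ from a distribution $\pi$ as in (12), independently of everything else given $x_i$. Otherwise let $\rho_i$ be a fixed point of $\Sigma$. Put $m_i=f_i(\rho_i)$, and let $h_i$ be its position.

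Each dummy plays 1 with probability at most $2\varepsilon$. Together with (12), this gives
$$\mathbb E\|\rho_i-\sigma_i\|_1\le\sqrt{2k\varepsilon}+2\varepsilon,\qquad\mathbb E\big\|\sigma_i-\mathbb E[x_j\mid x_i]\big\|_1\le4n\varepsilon,$$
$$\mathbb E\big\|x_j-\mathbb E[\varphi(m_j)\mid x_j]\big\|_1\le4\varepsilon.\tag{13}$$
For large $H$ the three bounds add up to at most $\theta^3$. Call player $i$ *accurate* if
$$\big\|\rho_i-\mathbb E[\varphi(m_j)\mid x_i]\big\|_1\le\theta.$$
By the triangle, Jensen and Markov inequalities, she is accurate with probability at least $1-\theta^2$.

Condition on a pair $(x_i,\rho_i)$ for which $i$ is accurate, and let $w(e)$ be the conditional probability that $e\in m_j$. It depends only on $x_i$. By (3),
$$e\text{ heavy for }\rho_i\ \Rightarrow\ w(e)>0,\qquad e\text{ not heavy for }\rho_i\ \Rightarrow\ w(e)\le4(H+1)\theta.$$
By the first implication, every heavy item occurs in a reply of $j$, so $j$ accepts it. Hence the items recorded by $i$ are true, and so is $m_i$.

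Every position beyond $h_i$ lies in a right half that $i$ passed over, or in one of the two halves of her final interval. There are at most $H+1$ such intervals. Their true items are accepted by $i$, so by the rule of descent they are not heavy. If $j$ is accurate and $h_j>h_i$, then $m_j$ is true and contains one of these items. This has conditional probability at most $4(H+1)^2\theta=1/4$.

Applying this to both players, we find that with probability at least $1-2\theta^2-\frac14-\frac14\ge\frac14$ both are accurate and $h_1=h_2$. By the parities in step 2, the common position is $L-1$. Thus the item $e^*=(\{L-1\},\lambda_{L-1})$ belongs to $m_1$ with probability at least $1/4$.

**Step 5: The protocol.**
Let $\bar x=\mathbb E_Qx_1$ and $\omega(e)=\mathbb P(e\in m_1)/(H+1)$. By (13), $\|\bar x-\varphi(\omega)\|_1\le4\varepsilon\le\theta$. Since $\omega(e^*)\ge4\theta$, (3) shows that $e^*$ is heavy for $\bar x$. It also shows that every item heavy for $\bar x$ has $\omega(e)\ge\theta$, so there are at most $1/\theta$ such items.

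Given an uncoupled procedure, Alice simulates player 1 and the dummies, and Bob simulates player 2. Each knows the payoff functions needed for this, and they exchange the realized actions at every stage. For every $t\le t_1$, Alice computes the average of the mixed actions of player 1 up to stage $t$. If at most $1/\theta$ items are heavy for it, she sends them, and both parties announce which of them they accept.

If some $Q_t$ is an $(\varepsilon,\varepsilon)$-PSCE, then $e^*$ is sent. It is recognized as the only item on $\{L-1\}$ that both accept, and it reveals $v_{P-1}$. The protocol uses $t_1H^{O(1)}$ bits and succeeds with probability at least $2/3$. By step 1, $t_1\ge2^H/H^{O(1)}$. ■

## References

[1] Anagnostides, I., C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang (2026) "Fixed Sets and the Hardness of Computing Correlated Equilibria," arXiv:2610.28141.

[2] Arunachaleswaran, E. R., N. Collina, A. Roth and M. Shi (2024) "An Elementary Predictor Obtaining $2\sqrt T+1$ Distance to Calibration," arXiv:2402.11410.

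[3] Babichenko, Y. and A. Rubinstein (2017) "Communication Complexity of Approximate Nash Equilibria," *Proceedings of STOC*.

[4] Bernstein, A. and N. Shimkin (2015) "Response-Based Approachability with Applications to Generalized No-Regret Problems," *Journal of Machine Learning Research*, **16**, 747-773.

[5] Bitansky, N., O. Paneth and A. Rosen (2015) "On the Cryptographic Hardness of Finding a Nash Equilibrium," *Proceedings of FOCS*.

[6] Cesa-Bianchi, N. and G. Lugosi (2006) *Prediction, Learning, and Games*, Cambridge University Press.

[7] Dagan, Y., C. Daskalakis, M. Fishelson and N. Golowich (2024) "From External to Swap Regret 2.0," *Proceedings of STOC*.

[8] Dann, C., Y. Mansour, M. Mohri, J. Schneider and B. Sivan (2023) "Pseudonorm Approachability and Applications to Regret Minimization," arXiv:2302.01517.

[9] Daskalakis, C., G. Farina, N. Golowich, T. Sandholm and B. H. Zhang (2024) "A Lower Bound on Swap Regret in Extensive-Form Games," arXiv:2406.13116.

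[10] Fishelson, M., N. Golowich, M. Mohri and J. Schneider (2025) "High-Dimensional Calibration from Swap Regret," preprint.

[11] Fishelson, M. and M. Mohri (2026) "High-Dimensional Online Calibration from Harmonic Weights," arXiv:2610.07740.

[12] Göös, M., T. Pitassi and T. Watson (2020) "Query-to-Communication Lifting for BPP," *SIAM Journal on Computing*, **49**(4).

[13] Hart, S. and Y. Mansour (2010) "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures," *Games and Economic Behavior*, **69**, 107-126.

[14] Hart, S. and A. Mas-Colell (2000) "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, **68**, 1127-1150.

[15] Kwon, J. and V. Perchet (2017) "Online Learning and Blackwell Approachability with Partial Monitoring: Optimal Convergence Rates," *Proceedings of AISTATS*.

[16] Lehrer, E. (2012) "Partially Specified Probabilities: Decisions and Games," *American Economic Journal: Microeconomics*, **4**, 70-100.

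[17] Lehrer, E. and E. Solan (2007) "Learning to Play Partially-Specified Equilibrium," mimeo.

[18] Lehrer, E. and E. Solan (2016) "A General Internal Regret-Free Strategy," *Dynamic Games and Applications*, **6**, 112-138.

[19] Mannor, S., V. Perchet and G. Stoltz (2014) "Set-Valued Approachability and Online Learning with Partial Monitoring," *Journal of Machine Learning Research*, **15**, 3247-3295.

[20] Peng, B. and A. Rubinstein (2024) "Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria," *Proceedings of STOC*.

[21] Perchet, V. (2011) "Internal Regret with Partial Monitoring: Calibration-Based Optimal Algorithms," *Journal of Machine Learning Research*, **12**, 1893-1921.

[22] Qiao, M. and L. Zheng (2024) "On the Distance from Calibration in Sequential Prediction," *Proceedings of COLT*.

[23] Rustichini, A. (1999) "Minimizing Regret: the General Case," *Games and Economic Behavior*, **29**, 224-243.
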